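# Exact Transport-based Comparison of Soft Clusterings Is PSPACE-Complete, Already for Sixteen Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract**

The transport-based measure of Campagner, Ciucci and Denœux compares two soft clusterings by solving an optimal transport problem between the distributions that they induce over hard clusterings. In this article, we ask whether this problem is any harder than summing over exponentially many hard clusterings. We assume that masses are rational numbers given in binary. When the base measure is the Rand index or the partition distance, we show that the exact value can be computed in polynomial space, and that comparing it with a threshold is PSPACE-complete, even for two fuzzy clusterings with 16 clusters. For every base metric, we also show that deciding whether the lower measure between two evidential clusterings is zero is PSPACE-complete, even with 9 clusters. The reductions use exponentially small probabilities, so they do not rule out approximation to a moderate additive error.

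*Key words:* Soft clustering, Evidential clustering, Optimal transport, Rand index, Partition distance, Computational complexity

## 1. Introduction

A soft clustering describes uncertainty about the assignment of objects to clusters. Campagner, Ciucci and Denœux [5] proposed a general way to compare two such descriptions. Each is read as a distribution over hard, or more generally rough, clusterings, and the *transport-based measure* is the least expected cost of turning one distribution into the other. The construction applies to any base distance between hard clusterings.

The input is small: a fuzzy clustering is just an $n\times k$ table of memberships. The linear program that defines the measure, however, has up to $k^{2n}$ variables. In [5], the measure is reported to be NP-hard, on the basis of the rough case. The authors leave open whether fuzzy clusterings admit a polynomial-time algorithm.

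This suggests a sharper question. *Is the difficulty of the measure only that of summing over many hard clusterings, or does the choice of the transport plan add a difficulty of its own?* In the first case, a counting (#P) oracle would suffice to compute the measure. On the other hand, solving the linear program directly takes exponential memory.

In this article, we determine the exact complexity of the measure. For the two base measures studied in [5], the Rand index and the partition distance, it can be computed in polynomial space (Section 4.1). For both, deciding whether it is at most a given threshold is PSPACE-complete, even for fuzzy clusterings with 16 clusters (Sections 4.2 and 4.3). The open problem of [5] thus has a negative answer for both, unless P = PSPACE. Even a counting oracle does not suffice, unless $\mathrm{P}^{\#\mathrm P}=\mathrm{PSPACE}$. Finally, deciding whether two evidential clusterings are fully consistent is PSPACE-complete with 9 clusters, whatever the base metric (Section 4.4).

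All three lower bounds derive from one fuzzy clustering with eight clusters (Section 3). They concern exact values, for memberships with polynomially many bits.

## 2. Background and Related Work

We recall the notions on clustering in Section 2.1 and the transport-based measure in Section 2.2. Related complexity results are discussed in Section 2.3.

### 2.1. Clustering

Let $X$ be a set of $n\ge2$ objects and $\Omega$ a set of $k$ clusters. A *hard clustering* is a map $C:X\to\Omega$. Given hard clusterings $C,C'$, the *cell* $(i,j)$ consists of the objects with $C(x)=i$ and $C'(x)=j$. Let $N_{ij}$ be its size, and let $J(C,C')$ be the number of pairs of objects that share a cell. The Rand index [13] and the partition distance [8] satisfy

$$1-\mathsf{Rand}(C,C')=\frac{J(C,C)+J(C',C')-2J(C,C')}{\binom n2},\tag{1}$$

$$d_\pi(C,C')=\frac{n-\max_\tau\sum_iN_{i\tau(i)}}{n-1},\tag{2}$$

where $\tau$ ranges over the permutations of $\Omega$.

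A *rough clustering* $R$ gives each object a nonempty set $R(x)\subseteq\Omega$. The set $C(R)$ consists of the hard clusterings with $C(x)\in R(x)$ for all $x$. An *evidential clustering* $M$ gives each object a probability distribution $m_x$ over nonempty subsets of $\Omega$. The subsets with positive mass are its *focal sets*. If they are all singletons, the clustering is *fuzzy*, with memberships $\mu_x(t)=m_x(\{t\})$. The input lists the focal sets and their masses, which are rational numbers in binary.

### 2.2. Transport-based Measures

Let $d$ be a normalized metric on hard clusterings, taken up to relabeling. For rough clusterings $R_1,R_2$, let $d_0^R$ be the least distance between an element of $C(R_1)$ and an element of $C(R_2)$, and let $d_1^R$ be the Hausdorff distance between these sets. For $\alpha\in[0,1]$, put $d_\alpha^R=\alpha d_1^R+(1-\alpha)d_0^R$.

An evidential clustering induces the distribution $m_M(R)=\prod_xm_x(R(x))$. The transport-based measure [5] is

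$$d_\alpha^E(M_1,M_2)=\min\ \mathbb E\,d_\alpha^R(R_1,R_2),\tag{3}$$

where the minimum is over all couplings of $m_{M_1}$ and $m_{M_2}$. For fuzzy clusterings, it is the least value of $\mathbb E\,d(C,C')$ and does not depend on $\alpha$.

We study two decision problems, under polynomial-time many-one reductions.

- TRANSPORT($d$): given $M_1,M_2$ and rationals $\alpha,\vartheta$, is $d_\alpha^E(M_1,M_2)\le\vartheta$?
- CONSISTENCY: given $M_1,M_2$, is $d_0^E(M_1,M_2)=0$?

The second problem does not depend on $d$. It asks for a coupling under which $R_1$ and $R_2$ always admit a common partition.

An *anchor* in cell $(i,j)$ is an object that belongs with certainty to cluster $i$ in the first soft clustering and to cluster $j$ in the second.

### 2.3. Related Complexity Results

Taşkesen et al. [14] proved that optimal transport with Euclidean costs is #P-hard between a product distribution and a two-point distribution. Bhattacharyya et al. [2] proved that computing the total variation distance between product distributions is #P-complete. We borrow from them the idea of encoding an equation as a subset product in the masses of a product distribution.

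PSPACE-hardness is known for connectivity in graphs described by circuits (see [12]) and for the reconfiguration of subset sums [6]. It was recently shown for the compatibility of conditional distributions described by circuits [9], and for couplings that must respect time [15]. In our setting the objects are independent, all couplings are allowed, and the cost is prescribed. A computation must therefore be encoded in a membership table of constant width.

Our starting point, Lemma 3.1, is a variant of the classical reduction from reachability to bipartite matching [7]. The upper bound is an application of the parallel matching algorithm of Fenner, Gurjar and Thierauf [10].

## 3. A Common Construction for the Lower Bounds

In this section, we turn a computation into a fuzzy clustering. We encode it first by product weights (Section 3.1), and then by memberships (Section 3.2).

### 3.1. From Computations to Product Weights

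Consider a Boolean circuit $f:\{0,1\}^r\to\{0,1\}^r$ and two strings $a,b$. Call this instance *positive* if $f^j(a)=b$ for some $j\ge0$, and *negative* otherwise. Deciding positivity is PSPACE-hard: take for $f$ the step function of a polynomial-space machine with a unique accepting configuration. We fix an instance from now on.

Define a multigraph on the vertex set $\{0,1\}^r$, with one edge for each string $v$. The endpoints of edge $v\ne b$ are $g_1(v)=v$ and $g_2(v)=f(v)$. Edge $b$ is a loop, with $g_1(b)=g_2(b)=a$.

**Lemma 3.1.** *If the instance is positive, each edge can be assigned one of its endpoints so that distinct edges receive distinct vertices. If it is negative, there is a set $O$ of edges with at most $|O|-1$ endpoints in total.*

*Proof.* Let $a=v_0,v_1,\dots,v_j=b$ be the orbit of $a$ up to its first visit to $b$. Assign $a$ to edge $b$, assign $v_{c+1}$ to edge $v_c$ for $c<j$, and assign $v$ to every other edge $v$.

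If the orbit avoids $b$, let $O$ consist of $b$ and the strings of the orbit. All endpoints of these edges lie in the orbit. □

Next, we describe the incidences of this graph by linear equations. Take a circuit of NAND gates that computes $v\mapsto(g_1(v),g_2(v))$. Introduce a binary variable for each input bit. For each gate with inputs $\xi,\xi'$, introduce binary variables $\zeta,\zeta'$ and the equation

$$\xi+\xi'+2\zeta+\zeta'=3.$$

This forces $\zeta$ to be the output of the gate, and determines $\zeta'$. Append at least one dummy variable, required to be zero, so that the total number $m$ of variables exceeds $\max\{r,3\}$. For each $v$ there is exactly one solution $\xi(v)\in\{0,1\}^m$ with input $v$.

Let $Y_j=\{j\}\times\{1,\dots,m\}\times\{0,1\}$ for $j=1,2$, and put

$$Y=Y_1\cup Y_2,\qquad \ell=2m.$$

Thus $|Y|=2\ell$ and $\ell\ge8$. The *code* in $Y_j$ of a vector $\xi\in\{0,1\}^m$ is $\{(j,c,\xi_c):1\le c\le m\}$. Let $A(v)$ be the code of $\xi(v)$ in $Y_1$, and $V(v)$ the code of $(v,0,\dots,0)$ in $Y_2$. Every $A(v)$ contains $z_1=(1,m,0)$, and every $V(v)$ contains $z_2=(2,m,0)$. For $i=1,2$, put

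$$\mathcal T_i=\{A(v)\cup V(g_i(v)):v\in\{0,1\}^r\}.$$

Each of these two families has $2^r$ members, all of size $\ell$.

Call a function $\varphi$ on subsets of $Y$ *multiplicative* if $\varphi(B)=\prod_{x\in B}\varphi(\{x\})$.

**Lemma 3.2.** *One can compute in polynomial time a rational $\varepsilon\in(0,1]$ and positive rational multiplicative functions $\varphi_i,\psi_i$, for $i=1,2$, such that:*

- *if $B\in\mathcal T_i$, then $\varphi_i(B)=1$ and $\psi_i(B)=2+\varepsilon$;*
- *for every other $B\subseteq Y$, we have $\psi_i(B)\le\varphi_i(B)^2+1$.*

*Proof.* Let $\beta_x$ be the indicator of $x\in B$. The family $\mathcal T_i$ is the set of binary solutions of the following equations:

- $\beta_{(j,c,0)}+\beta_{(j,c,1)}=1$ for all $j,c$;
- the gate and dummy equations, in the variables $\beta_{(1,c,1)}$;
- the equations that set $\beta_{(2,c,1)}$ equal to the variable holding the $c$-th bit of $g_i$ for $c\le r$, and to zero for $c>r$.

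Multiply every constant term by $\beta_{z_1}$. If $\beta_{z_1}=1$, nothing changes. If $\beta_{z_1}=0$, the first equations force $B=\emptyset$. We obtain linear forms $\Lambda_1,\Lambda_2,\dots$ with bounded integer coefficients, whose common zeros are $\emptyset$ and the members of $\mathcal T_i$.

Let $p_c$ be the $c$-th prime, and set $\varphi_i(B)=\prod_cp_c^{\Lambda_c(B)}$. This function is multiplicative, and equals $1$ exactly at the common zeros. Let $1/\varepsilon$ be the product of the numerators and denominators of all the numbers $\varphi_i(\{x\})$, for $i=1,2$. If $\varphi_i(B)=P/Q\ne1$ in lowest terms, then $PQ\le1/\varepsilon$, so

$$\varphi_i(B)+\varphi_i(B)^{-1}-2=\frac{(P-Q)^2}{PQ}\ge\varepsilon.$$

Hence $(2+\varepsilon)\varphi_i(B)\le\varphi_i(B)^2+1$ for such $B$. It suffices to take $\psi_i(B)=(2+\varepsilon)^{\beta_{z_1}}\varphi_i(B)$. For $B=\emptyset$, the required inequality reads $1\le2$. □

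**Example 3.1.** For the single equation $\beta_x=\beta_y$, take $\varphi(\{x\})=2$ and $\varphi(\{y\})=1/2$. On $\emptyset,\{x\},\{y\},\{x,y\}$, the function $\varphi^2+1-2\varphi$ takes the values $0,1,1/4,0$. Thus a slight increase of $2\varphi$ exceeds $\varphi^2+1$ only on the solutions.

### 3.2. The Core Fuzzy Clustering

We define a fuzzy clustering $F_0$ of $Y$ with the eight clusters

$$\Omega_0=\{\mathsf s_1,\mathsf s_2,\mathsf p_1,\mathsf p_2,\mathsf q_1,\mathsf q_2,\mathsf h_1,\mathsf h_2\}.$$

The cluster $\mathsf h_j$ is the *home* of the objects of $Y_j$. Table 1 gives each object an order and a weight in each cluster.

*Table 1: Orders and weights of an object $x\in Y_j$.*

| Cluster $t$ | Order $o_x(t)$ | Weight $w_x(t)$ |
|---|---|---|
| $\mathsf h_j$ | 0 | $1$ |
| $\mathsf s_i$ | 1 | $\psi_i(\{x\})$ |
| $\mathsf p_i$ | 1 | $\varphi_i(\{x\})^2$ |
| $\mathsf q_i$ | 1 | $1$ |
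| $\mathsf h_{3-j}$ | 2 | $\varepsilon$ if $x=z_j$, and $1$ otherwise |

Let $W=\prod_x\sum_tw_x(t)$. Choose the least integer $L\ge\ell^2$ such that $\lambda=2^{-L}$ satisfies

$$720\,\ell L\,\lambda W<\varepsilon.\tag{4}$$

This $L$ is polynomially bounded. The membership $\mu_x(t)$ is proportional to $\lambda^{o_x(t)}w_x(t)$.

An *outcome* is a hard clustering $D:Y\to\Omega_0$. Its order is the sum of the orders of its objects, and its weight is the product of their weights. Then

$$\Pr(D)=\frac{\lambda^{\mathrm{order}(D)}\,\mathrm{weight}(D)}{Z},$$

with a normalizing constant $Z\le W$ that is computable in polynomial time. Put $\rho=\lambda^\ell/Z$, and call an outcome *rare* if its order exceeds $\ell$. Since all weights sum to $W$,

$$\Pr(D\text{ is rare})\le\lambda W\rho.\tag{5}$$

We now name the relevant outcomes of order $\ell$. In each of them, the objects not mentioned are at home.

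- A *demand* puts a set $B$ of $\ell$ objects in $\mathsf s_i$. It has probability $\psi_i(B)\rho$, and is *critical* if $B\in\mathcal T_i$.
- The two *copies* of this demand put $B$ in $\mathsf p_i$ and in $\mathsf q_i$. They have probabilities $\varphi_i(B)^2\rho$ and $\rho$.
- The *edge store* of $v$ puts $A(v)$ in $\mathsf h_2$. It has probability $\varepsilon\rho$.
- The *vertex store* of $v$ puts $V(v)$ in $\mathsf h_1$. It has probability $\varepsilon\rho$.

The total probability $p_0$ of the demands is a sum of two elementary symmetric polynomials, so it is computable in polynomial time.

The *links* are the eight cells $(\mathsf s_i,t')$ with $i\in\{1,2\}$ and $t'\in\{\mathsf p_i,\mathsf q_i,\mathsf h_1,\mathsf h_2\}$. For outcomes $D,D'$ and a link $e$, let $T_e$ be the number of objects in cell $e$. We say that $D'$ *serves* $D$ if $D$ is a demand and $T_e=\ell$ for some link $e$.

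If $D$ is not rare, it has at most $\ell$ objects away from home. Consequently, either $T_e<\ell$ for all links, or $D'$ serves $D$. In the latter case, one link has $T_e=\ell$ and the others are empty.

**Lemma 3.3.** *The following statements hold.*

1. *The non-rare outcomes that serve the critical demand with cluster $\mathsf s_i$ and set $A(v)\cup V(g_i(v))$ are its two copies, the edge store of $v$, and the vertex store of $g_i(v)$.*
2. *If the instance is positive, there is a partial transport plan $\gamma$ that sends the whole probability of every demand to copies and stores that serve it, without exceeding their probabilities. Only critical demands use stores, and they send them a total mass of $2^{r+1}\varepsilon\rho$.*
3. *If the instance is negative, some set of critical demands has probability at least $\varepsilon\rho$ more than the set of non-rare outcomes that serve one of them.*

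*Proof.* For (1), putting the set in $\mathsf p_i$ or $\mathsf q_i$ already has order $\ell$. Putting it in $\mathsf h_2$ takes the $m$ objects of $A(v)$ away from home, which has order $2m=\ell$. The case of $\mathsf h_1$ is symmetric. In each case, a non-rare outcome must leave all other objects at home.

For (2), Lemma 3.2 shows that a non-critical demand fits into its own copies. A critical demand fills its copies and has an excess of $\varepsilon\rho$. Each edge $v$ has two critical demands, one for each $i$. Suppose that Lemma 3.1 assigns $g_i(v)$ to $v$. Send the excess of demand $i$ to the vertex store of $g_i(v)$, and the other excess to the edge store of $v$. No store is used twice.

For (3), take the $2|O|$ critical demands of the edges in the set $O$ of Lemma 3.1. Their probability is $2|O|(2+\varepsilon)\rho$. By (1), their non-rare servers have probability at most $\big(4|O|+\varepsilon|O|+\varepsilon(|O|-1)\big)\rho$. □

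## 4. Complexity of the Transport-based Measure

We first prove the upper bound. We then show how the Rand index, the partition distance and the consistency each detect whether the demands can be served.

### 4.1. A Polynomial-Space Algorithm

**Theorem 4.1.** *Let $d$ be $1-\mathsf{Rand}$ or $d_\pi$, and let $\alpha$ be rational. Then $d_\alpha^E(M_1,M_2)$ can be computed in polynomial space, for any number of clusters. Furthermore, CONSISTENCY is in PSPACE.*

*Proof.* Let $q\ge2$ be a common denominator of $\alpha$ and all the masses, and put $N=q^n$. For each object and each $M_i$, divide $\{1,\dots,q\}$ among the focal sets in proportion to their masses. Every string in $\{1,\dots,q\}^n$ then names a rough clustering, and a uniform string has distribution $m_{M_i}$.

By Birkhoff's theorem, $Nd_\alpha^E$ is the least cost of a perfect matching between two sets of $N$ strings, with costs $d_\alpha^R$. After scaling by $qn(n-1)$, the costs $c$ are nonnegative integers with $O(\log N)$ bits. Each can be recomputed on demand in polynomial space, by enumerating compatible hard clusterings. It remains to find the optimum $c^*$ in space polylogarithmic in $N$.

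We use two results from [10]. First, the union $G$ of all minimum-cost perfect matchings contains no other perfect matching (Corollary 3.3). Second, uniform circuits of quasi-polynomial size and polylogarithmic depth construct $2^{O(\log^2N)}$ nonnegative weight functions $w$, with $O(\log^2N)$-bit values, such that every bipartite graph on these nodes with a perfect matching has a unique lightest one for some $w$ (Lemma 3.7).

Let $H$ be a power of two, with $O(\log^2N)$ bits, that exceeds the weight of every matching. Following [11], consider

$$\Delta_w=\det\big(2^{Hc_{ij}+w_{ij}}\big)_{i,j}.$$

Every $\Delta_w$ is divisible by $2^{Hc^*}$. If $w$ isolates a matching of $G$, exactly one term of $\Delta_w$ has the least exponent, and this exponent is smaller than $H(c^*+1)$. Thus $c^*$ is the largest integer $j$ such that $2^{Hj}$ divides every $\Delta_w$.

These determinants are computed by uniform circuits of quasi-polynomial size and polylogarithmic depth [1]. Such circuits can be evaluated in polylogarithmic space [3].

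For CONSISTENCY, use cost $0$ when two rough clusterings admit a common partition, and cost $1$ otherwise. □

### 4.2. Hardness of the Transport-based Rand Index

The Rand index rewards every pair of objects that share a cell, and has no built-in threshold at $T_e=\ell$. We create one by attaching to each link a large group of objects that acts as a switch. The part of the group that joins the link has a random size, but the construction makes this randomness cancel when $T_e=\ell$.

**Theorem 4.2.** *TRANSPORT($1-\mathsf{Rand}$) is PSPACE-complete, even for fuzzy clusterings with 16 clusters.*

*Proof.* Membership follows from Theorem 4.1. For hardness, put

$$K=8L,\qquad u=\ell K,\qquad \kappa=K-m-1.$$

Then $K\ge\ell(m+1)$, $u\ge8K$ and $u\ge4(\ell+1)$.

*The construction.* Add to $\Omega_0$ a cluster $\bar e$ for each link $e$. Both fuzzy clusterings $F_1,F_2$ agree with $F_0$ on $Y$. For each link $e=(t,t')$, add a group $U_e$ of $u$ objects. Their memberships are uniform on $\{t,\bar e\}$ in $F_1$, and uniform on $\{t',\bar e\}$ in $F_2$.

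An object of $U_e$ is *straight* if it lies in cell $(t,t')$ or $(\bar e,\bar e)$, and *crossed* if it lies in $(t,\bar e)$ or $(\bar e,t')$. Different groups never share a cell.

Put $K$ anchors in each cell of $\Omega_0\times\Omega_0$ that is not a link. For each link $e=(t,t')$, put $m+1$ anchors in $(t,t')$, $m+\ell$ anchors in $(t,\bar e)$, and one anchor in $(\bar e,\bar e)$.

*The objective.* Let $C,C'$ be coupled draws from $F_1,F_2$, with restrictions $D,D'$ to $Y$. By (1), an optimal coupling maximizes $\mathbb E\,J(C,C')$. In counting $J$, we discard terms that depend on only one of $C$ and $C'$. Their expectations do not depend on the coupling, and are computable in polynomial time.

Let $N_e$ be the number of objects of $U_e$ that $C$ puts in $t$. Let $S_e$ and $S_e'$ count those in $(t,t')$ and $(\bar e,\bar e)$, and put $j_e=S_e+S_e'$. Finally, let $\mathrm{mer}(D,D')$ count the pairs of $Y$ that are together in $D'$ but apart in $D$. The pairs counted by $J$ contribute as follows.

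- Pairs of anchors give a constant.
- Pairs within $Y$ give $J(D',D')-\mathrm{mer}(D,D')$.
- Pairs formed by an anchor and an object of $Y$ give $K|Y|-\kappa\sum_eT_e$.
- Pairs within $U_e$ give $-j_e(u-j_e)/2$, up to discarded terms. This follows from (1), since $C$ and $C'$ disagree on such a pair exactly when one object is straight and the other is crossed.
- Pairs with exactly one object in $U_e$ give $(m+\ell)N_e+S_e(T_e-\ell+1)+S_e'$.

Therefore

$$d_\alpha^E(F_1,F_2)=c_0-\frac{2}{\binom n2}\max\mathbb E\,\Phi,$$

where $c_0$ is computable in polynomial time, the maximum is over couplings, and

$$\Phi=\sum_e\Gamma_e-\mathrm{mer}(D,D'),\qquad \Gamma_e=S_e(T_e-\ell+1)+S_e'-\frac{j_e(u-j_e)}2-\kappa T_e.$$

We claim that

$$\Gamma_e\le\max\{0,\ u+N_e(T_e-\ell)\}-\kappa T_e.\tag{6}$$

The two terms of the maximum correspond to making the whole group crossed and the whole group straight. Switching one object changes $S_e(T_e-\ell+1)+S'_e$ by at most $\ell+1\le u/4$. Since $j_e(u-j_e)/2\ge\min\{j_e,u-j_e\}\,u/4$, switching the minority does not decrease $\Gamma_e$. This proves (6).

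We record three consequences of (6).

(a) If $T_e=\ell$, then $\Gamma_e\le u-\kappa\ell=\ell(m+1)$, with equality when the whole group is straight.

(b) If $T_e<\ell$ and $N_e\ge u/4$, then $\Gamma_e\le0$. Indeed, $N_e-\kappa\ge K$, so

$$u+N_e(T_e-\ell)-\kappa T_e=\ell(m+1)-(N_e-\kappa)(\ell-T_e)\le0.$$

(c) We always have $\Phi\le8u(\ell+1)\le9u\ell$, because $T_e\le2\ell$.

A copy has the same blocks as its demand. A store that serves a critical demand arises from it by merging the block of size $\ell$ with a block of size $m$. Thus $\mathrm{mer}(D,D')$ is $0$ when $D'$ is a copy of $D$, and $\ell m$ when $D'$ is such a store. In both cases $\mathrm{mer}(D',D)=0$. Set

$$\Theta=\ell(m+1)p_0-\ell m\,2^{r+1}\varepsilon\rho.$$

*Positive instances.* Couple $D$ and $D'$ by the plan $\gamma$ of Lemma 3.3, plus its transpose, plus the remaining mass on the diagonal. This is a coupling of $F_0$ with itself, because no demand is a copy or a store.

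Draw the first labels of the groups independently of $(D,D')$. Make $U_e$ entirely straight if $T_e=\ell$, and entirely crossed otherwise. Given $(D,D')$, the second labels are then independent and uniform, so we have a coupling of $F_1$ and $F_2$.

On the pairs of $\gamma$, we get $\Phi=\ell(m+1)-\mathrm{mer}(D,D')$. On the transposed and diagonal pairs, all links are empty and $\Phi=0$. Hence $\mathbb E\,\Phi=\Theta$.

*Negative instances.* Fix any coupling. Call a pair $(C,C')$ *bad* if $D$ or $D'$ is rare, or if $N_e<u/4$ for some $e$. By Hoeffding's inequality,

$$\Pr(N_e<u/4)\le\exp(-\ell L)\le\lambda^{\ell+1}\le\lambda W\rho.$$

Together with (5), this bounds the probability of a bad pair by $10\lambda W\rho$.

Let $I_1\ge I_2\ge I_3$ be the indicators of the following events:

- $D$ is a demand;
- $D$ is a critical demand and $D'$ is not one of its copies;
- $D$ is a critical demand and $D'$ is not a non-rare outcome serving it.

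The variable $\Psi=\ell(m+1)I_1-\ell mI_2-\ell I_3$ is nonnegative. By (a), (b) and Lemma 3.3(1), we have $\Phi\le\Psi$ on every pair that is not bad.

Each of the $2^{r+1}$ critical demands has probability $\varepsilon\rho$ more than its two copies together, so $\mathbb E\,I_2\ge2^{r+1}\varepsilon\rho$. Lemma 3.3(3) gives $\mathbb E\,I_3\ge\varepsilon\rho$. By (c) and (4),

$$\mathbb E\,\Phi\le\Theta-\ell\varepsilon\rho+90\,u\ell\,\lambda W\rho<\Theta.$$

Thus the instance is positive if and only if $d_\alpha^E(F_1,F_2)\le c_0-2\Theta/\binom n2$. □

### 4.3. Hardness of the Transport-based Partition Distance

For the partition distance, the maximum over relabelings in (2) provides the threshold, and anchors alone are enough.

**Theorem 4.3.** *TRANSPORT($d_\pi$) is PSPACE-complete, even for fuzzy clusterings with 16 clusters that differ only on objects which both assign with certainty.*

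*Proof.* Membership follows from Theorem 4.1. For hardness, let $F_1,F_2$ agree with $F_0$ on $Y$. Add a set $\Omega_1$ of eight new clusters, and fix $*\in\Omega_1$. Put $2\ell$ anchors in every link and in every cell of $(\Omega_0\times\Omega_1)\cup(\Omega_1\times\Omega_0)$. Put $\ell+1$ anchors in $(*,*)$.

A permutation that uses a cell without anchors covers at most $15\cdot2\ell+|Y|=32\ell$ objects. Every permutation uses equally many cells of $\Omega_0\times\Omega_0$ and of $\Omega_1\times\Omega_1$. Hence a permutation that uses only cells with anchors is of one of two kinds:

- it uses no link, and covers $32\ell$ objects;
- it uses one link $e$ together with $(*,*)$, and covers $32\ell+T_e-\ell+1$ objects.

Both kinds exist, the second for every $e$. By (2),

$$d_\pi(C,C')=\frac{n-32\ell-\Phi}{n-1},\qquad \Phi=\max\Big\{0,\ \max_eT_e-\ell+1\Big\}.$$

If the instance is positive, complete $\gamma$ to a coupling in any way. Every demand is served, so $\mathbb E\,\Phi\ge p_0$.

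Suppose that it is negative, and fix any coupling. We always have $\Phi\le2\ell$. When neither outcome is rare, $\Phi$ is the indicator that $D'$ serves $D$. By Lemma 3.3(3), (5) and (4),

$$\mathbb E\,\Phi\le p_0-\varepsilon\rho+4\ell\lambda W\rho<p_0.$$

Thus the instance is positive if and only if $d_\alpha^E(F_1,F_2)\le(n-32\ell-p_0)/(n-1)$. □

**Remark.** The hardness in Theorems 4.2 and 4.3 comes entirely from the choice of the plan. For fixed $k$, the expected distance under independent sampling of two fuzzy clusterings, as considered in [4], is computable in polynomial time. It suffices to add the objects one at a time, keeping the distribution of the at most $(n+1)^{k^2}$ tables $(N_{ij})$. The same holds for the transport-based measure between a fuzzy clustering and a hard ground truth, since there is then only one coupling.

### 4.4. Hardness of Consistency

The last reduction must deal with every outcome, however rare. We pass through the stochastic order on random sets. A *product distribution* on the subsets of a finite set includes the elements independently.

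**Proposition 4.1.** *Let $\nu$ be a mixture of three product distributions and $\nu'$ a mixture of six. It is PSPACE-hard to decide whether $B\sim\nu$ and $B'\sim\nu'$ can be coupled with $B\subseteq B'$. This holds even if, for each element, its inclusion probabilities in the three components of $\nu$ sum to at most one.*

*Proof.* Add two markers $y_1,y_2$ to $Y$. The clusters $\mathsf s_i,\mathsf p_i,\mathsf q_i$ carry the marker $y_i$. The clusters $\mathsf h_1,\mathsf h_2$ carry both markers.

For $t\in\Omega_0$, consider the outcomes $D$ in which every object is at home or in $t$. Give the probability of each such $D$ to the set $D^{-1}(t)$, enlarged by the markers of $t$. The resulting measure $\nu_t$ is a multiple of a product distribution. Let $\nu=\nu_{\mathsf s_1}+\nu_{\mathsf s_2}$, and let $\nu'$ be the sum of the other six measures.

Because of the markers, a set arising from $(D',t')$ contains $B\cup\{y_i\}$, where $B\subseteq Y$, exactly when $(\mathsf s_i,t')$ is a link and $D'$ puts all of $B$ in $t'$.

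By Lemma 3.2, $\nu$ exceeds $\sum_i(\nu_{\mathsf p_i}+\nu_{\mathsf q_i})$ only on the sets of critical demands. The total excess is $2^{r+1}\varepsilon\rho\le2/Z$, while each $\nu_{\mathsf h_j}$ has mass at least $1/Z$. Hence $\nu'$ has at least the total mass of $\nu$. Add the difference to $\nu$ as an atom at $\emptyset$, which is its third component.

If the instance is positive, move the sets of demands according to $\gamma$. Leave every other nonempty set in place, as Lemma 3.2 allows. Then send the atom at $\emptyset$ to the unused part of $\nu'$. All mass moves to supersets.

If it is negative, take the sets of the demands in Lemma 3.3(3). Each rare outcome contributes to at most one $\nu_t$. By (5), the $\nu$-mass of these sets exceeds the $\nu'$-mass of their supersets by at least $(\varepsilon-\lambda W)\rho>0$. So no suitable coupling exists.

Finally, normalize both measures. In the component of $\mathsf s_i$, an element $x\in Y$ has inclusion probability $\lambda w_x(\mathsf s_i)/(1+\lambda w_x(\mathsf s_i))\le1/2$, since $w_x(\mathsf s_i)\le W$. Each marker occurs in only one component of $\nu$. This gives the last assertion. □

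**Theorem 4.4.** *CONSISTENCY is PSPACE-complete, even if $M_1$ is a fuzzy clustering with 4 clusters and $M_2$ is an evidential clustering with 9 clusters.*

*Proof.* Membership follows from Theorem 4.1. For hardness, take $\nu,\nu'$ from Proposition 4.1, and add an object $x_0$ to their ground set.

The clusters of $M_1$ are the three components of $\nu$ and one extra cluster. The memberships of $x_0$ are the mixture weights. Any other object has its inclusion probabilities as memberships, and the remainder goes to the extra cluster. If $C$ is drawn from $M_1$, the set $B$ of objects other than $x_0$ in the block of $x_0$ has distribution $\nu$.

The clusters of $M_2$ are the six components of $\nu'$ and three spare clusters. The focal set $R(x_0)$ is a singleton $\{t'\}$, drawn according to the mixture weights. For $x\ne x_0$, the set $R(x)$ contains all spare clusters. It also contains each component independently, with the inclusion probability of $x$ in that component. The set $B'=\{x\ne x_0:t'\in R(x)\}$ then has distribution $\nu'$.

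A relabeling of $C$ that lies in $C(R)$ must give the label $t'$ to the block of $x_0$. This is allowed exactly when $B\subseteq B'$. The other blocks, of which there are at most three, can always take the spare labels. Hence $d_0^R(C,R)=0$ if and only if $B\subseteq B'$.

Any coupling of $B$ and $B'$ extends to a coupling of $C$ and $R$, by sampling each from its conditional distribution. Therefore $d_0^E(M_1,M_2)=0$ if and only if $\nu$ and $\nu'$ can be coupled with $B\subseteq B'$. □

An approximation within a multiplicative factor distinguishes zero from a positive value, which gives the following consequence.

**Corollary 4.1.** *Unless P = PSPACE, for every base metric, no polynomial-time algorithm approximates $d_0^E$ within any multiplicative factor, even with at most 9 clusters.*

## 5. Conclusion

In this article, we determined the exact complexity of the transport-based measure for the two base measures studied in [5], and of full consistency for every base metric. Table 2 collects the results. The optimization over transport plans never requires more than polynomial memory. Nevertheless, it can simulate any polynomial-space computation, even when the clusterings are fuzzy and the number of clusters is constant.

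*Table 2: Summary of the results, for rational masses in binary.*

| Problem | Section | Complexity | Hard already for |
|---|---|---|---|
| $d_\alpha^E\le\vartheta$, Rand index | 4.2 | PSPACE-complete | fuzzy clusterings, 16 clusters |
| $d_\alpha^E\le\vartheta$, partition distance | 4.3 | PSPACE-complete | fuzzy clusterings, 16 clusters |
| $d_0^E=0$, any base metric | 4.4 | PSPACE-complete | one fuzzy and one evidential clustering, 9 clusters |

The following problems remain open.

- We did not optimize the number of clusters. It would be interesting to know whether two clusters already give PSPACE-hardness.
- Our reductions use memberships with polynomially many bits and produce exponentially small gaps. We do not know whether PSPACE-hardness persists, for fixed $k$, when memberships come from a grid of polynomial size.
- Theorem 4.4 holds for every base metric, whereas Theorems 4.2 and 4.3 use the form of the metric. The fuzzy case of the variation of information is a natural next step.
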